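# Generalization of cGAN Independent of Both Label and Output Dimensions using Learned Vicinal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional GAN (cGAN) trained with **Vicinal Estimation (VE)** and early stopping has been reported to have Wasserstein-2 error $\mathcal O(N^{-1/(6+2d_x)})$. This exponent is free of the output dimension $d_y$, but it tends to zero as the label dimension $d_x$ grows. We remove the dependence on $d_x$ when the true generator has bounded Barron norm in the label, with no smoothness in the latent variable. Using the same training flow and a *learned* vicinal estimate, we obtain the rate $N^{-1/6}$ for densities bounded below and $N^{-1/12}$ in general, up to logarithms. No larger exponents hold in all dimensions. Under the original Lipschitz assumption we determine the minimax exponent, which is $1/(d_x+\kappa)$ with $\kappa=4+4(d_y-4)_+/(d_y+7)<8$. It exceeds the reported exponent whenever $d_x\ge2$ or $d_y<37$. For $d_x=1$ and $d_y>37$, the reported rate cannot hold uniformly.

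## 1 Introduction

A **conditional Generative Adversarial Network (cGAN)** (Mirza & Osindero, 2014) learns the law of an output $y\in[0,1]^{d_y}$ given a label $x\in[0,1]^{d_x}$ from $N$ examples. Each dimension brings its own difficulty. Empirical measures converge slowly when $d_y$ is large, which is the *Curse of Dimensionality*. Few training labels lie near a given label when $d_x$ is large, which is the *Lack of Conditional Samples*. Two works are closest to ours:

- Anonymous (n.d.) pools the outputs of nearby labels by **Vicinal Estimation (VE)** and stops the training flow of Yang & E (2021) early. Their Theorem 5 and Corollary 2 state a $W_2$ error of $\mathcal O(N^{-1/(6+2d_x)})$ when the true and the trained conditional laws are both Lipschitz in the label. They note the dependence on $d_x$ as a limitation.
- Park et al. (2026) find minimax Wasserstein rates for conditional laws that are Hölder in the label. Their exponents also vanish as $d_x$ grows, and their $W_2$ results require densities bounded away from zero.

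In this work we write VE as a least squares problem whose usual solution is locally constant in the label. We then replace locally constant functions by neural networks of limited width. The flow and the early stopping are kept, and the resulting exponent depends on neither dimension. This needs an assumption other than Lipschitz continuity, so we also determine exactly what the Lipschitz assumption allows.

**Table 1:** Exponents $\alpha$ in the $W_2$ error $N^{-\alpha}$. The second row is the best possible for all $d_y$ at once. The third, which holds up to logarithms, is the best possible for all $(d_x,d_y)$ at once.

| Dependence on the label | Densities may vanish | Densities bounded below |
|---|---|---|
| Lipschitz, as stated by Anonymous (n.d.) | $1/(6+2d_x)$ | $1/(6+2d_x)$ |
| Lipschitz (Theorem 2) | $1/(8+d_x)$ | $1/(4+d_x)$ |
| Barron (Theorem 1) | $\mathbf{1/12}$ | $\mathbf{1/6}$ |

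Section 2 discusses earlier work and section 3 fixes the setting. Section 4 defines the learned VE and the model. Section 5 states the upper and lower bounds, and section 6 concludes. All proofs are in Appendix A.

## 2 Related Works

**Vicinal Risk Minimization:** The principle is due to Chapelle et al. (2000). Ding et al. (2023) applied it to cGANs with continuous labels, and Anonymous (n.d.) turned it into VE. Our least squares loss is a kernel score, as in engression. Chen et al. (2026) and Huang et al. (2026) bound the energy-distance error of engression for smooth generators, with exponents that depend on an effective input dimension.

**Minimax rates in Wasserstein distance:** Niles-Weed & Berthet (2022) showed that gaps in the support slow down estimation in $W_2$. Our lower bound uses this idea, adapted so that mass crosses the gaps along a $W_2$-Lipschitz path. Conditional rates are given by Tang & Yang (2025) and Park et al. (2026). For densities bounded below and a uniform initialization, Theorem 2.6 of the latter yields the exponent $1/(2+d_x+2(d_y-2)_+/(d_y+5))$ in our Lipschitz setting. The entry $1/(4+d_x)$ of Table 1 and its optimality are therefore not new. For that entry we add only that the flow attains it with constants free of $d_y$.

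**Dimension-free Generalization:** Yang & E (2021) study unconditional GANs, and Cole & Lu (2024) study unconditional diffusion models under a Barron assumption. We analyze the flow as a spectral filter, as is standard for early stopping (Yao et al., 2007). Limiting the width of the networks is an instance of the method of sieves. We know of no earlier bound for the class of Theorem 1.

## 3 Problem Setup

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$. We observe $N\ge3$ i.i.d. pairs with $x_i\sim\rho$ and $y_i\sim p_r(\cdot|x_i)$. The label law $\rho$ is arbitrary and unknown. For $j\in\{1,2\}$, the **generalization error** of a conditional law $p$ is

$$\mathcal E_j(p)=\mathbb E_{x\sim\rho}W_j\big(p(\cdot|x),p_r(\cdot|x)\big).$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal Y)$. The set of probability densities in $L^2(\mathcal Y)$ is $\Delta$, and $\Pi_\Delta$ is the nearest point projection onto it.

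The discriminator is that of Anonymous (n.d.). Let $\sigma$ be the ReLU, let $\rho_0$ be uniform on $\{\|w\|_1+|b|\le1\}$, and let $\mathcal H$ be the RKHS of

$$k(y,y')=\mathbb E_{\rho_0}[\sigma(w\cdot y+b)\sigma(w\cdot y'+b)].$$

For a signed measure or a function $\nu$, put $K\nu=\int k(\cdot,y)\,\nu(dy)$ and $\|\nu\|_k=\|K\nu\|_{\mathcal H}$.

Liu et al. (2025, Theorems 2.3 and 2.5) prove that ReLU features drawn uniformly from the Euclidean sphere have RKHS $H^{(d+3)/2}([0,1]^d)$, with equivalent norms. By homogeneity, using $\rho_0$ only reweights the sphere by a function bounded above and below. Hence

$$\mathcal H=H^s(\mathcal Y),\qquad s=(d_y+3)/2. \tag{1}$$

Training starts from a density $p_0\in\Delta$. Throughout, we assume

$$\mathbb E_{x\sim\rho}\|p_r(\cdot|x)-p_0\|_{\mathcal H}\le B. \tag{2}$$

This is the quantity that enters the bounds of Anonymous (n.d.), before vicinal averaging. We consider two alternative assumptions on the label.

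- $p_r$ is **$L$-label Lipschitz** if $W_2(p_r(\cdot|x),p_r(\cdot|x'))\le L|x-x'|$ for all $x,x'$.
- $p_r$ is **$A$-label Barron**, with $A\ge1$, if $p_r(\cdot|x)$ is the law of $G(Z,x)$ for a latent variable $Z$ and a measurable generator $G=(G_1,\dots,G_{d_y})$ into $\mathcal Y$ with $\mathbb E\max_i\|G_i(Z,\cdot)\|_{\mathcal B}\le A$.

Here $\|f\|_{\mathcal B}$ is the least total variation of a signed measure $\nu$ on $\{\|v\|_1+|b|\le1\}$ such that $f(x)=\int\sigma(v\cdot x+b)\,d\nu$ on $\mathcal X$. The second class thus contains shallow networks in the label, of any width, whose weights are arbitrary measurable functions of $Z$ subject to the norm bound. The theorem of Liu et al. and Cauchy–Schwarz give

$$\|f\|_{\mathcal B}\le C(d_x)\|f\|_{H^{s'}(\mathcal X)},\qquad s'=(d_x+3)/2. \tag{3}$$

## 4 Vicinal Estimation

Suppose the cGAN is trained against a conditional law $\mu$. With an RKHS penalty, the optimal discriminator for a generated density $\mathcal G(x)$ is $\frac12K(\mu(\cdot|x)-\mathcal G(x))$. Two-time-scale training then follows the flow (Yang & E, 2021; Anonymous, n.d.)

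$$\frac{d}{dt}\mathcal G^t(x)=K\big(\mu(\cdot|x)-\mathcal G^t(x)\big),\qquad \mathcal G^0(x)=p_0. \tag{4}$$

Define $S_t\nu=\int_0^te^{-uK}K\nu\,du$.

**Lemma 1.** *For every $p\in\Delta$,*

$$\mathcal G^t(x)-p=e^{-tK}(p_0-p)+S_t(\mu(\cdot|x)-p). \tag{5}$$

*For $f\in\mathcal H$, $\psi\in L^2(\mathcal Y)$, finite signed measures $\nu$ and $y,y'\in\mathcal Y$:*

*(a) $\|e^{-tK}f\|\le t^{-1/2}\|f\|_{\mathcal H}$ and $\|S_t\nu\|\le t^{1/2}\|\nu\|_k$.*

*(b) $\langle\psi,S_t\delta_y\rangle=(S_t\psi)(y)$ and $\|S_t\psi\|\le\|\psi\|$.*

*(c) $\|\delta_y\|_k\le\min\{1,\sqrt{2/d_y}\}$ and $\|\delta_y-\delta_{y'}\|_k\le\sqrt{2/d_y}\,|y-y'|_\infty$.*

We next pass from norms to Wasserstein distances. Anonymous (n.d., Lemma 2) uses $W_2(p,q)\le\sqrt{d_y}\|p-q\|$ for this step. That inequality fails for densities that vanish: moving mass $\eta$ between two separated blocks costs order $\sqrt\eta$ in $W_2$ and order $\eta$ in $L^2$. We use the following instead. Let

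$$\|\nu\|_{-2}=\sup\Big\{\int\psi\,d\nu:\ \psi\in C^\infty(\mathcal Y),\ \|\psi\|_{H^2(\mathcal Y)}\le1\Big\}.$$

**Lemma 2.** *Let $p,q\in\Delta$.*

*(a) $W_1(p,q)\le\|p-q\|$. If $p\ge c_0>0$, then $W_2(p,q)\le c_0^{-1/2}\|p-q\|$.*

*(b) $W_2(p,q)^2\le\|p-q\|$.*

*(c) $W_2(p,q)^2\le C(d_y)\|p-q\|_{-2}$. This holds for all probability measures on $\mathcal Y$.*

Part (a) is essentially due to Peyre (2018). Parts (b) and (c) follow from inequalities of Talagrand (1996) and Bołbotowski & Bouchitté (2025), respectively.

It remains to choose $\mu$. Given a family $\mathcal M$ of conditional laws, we define the **vicinal estimate over $\mathcal M$** by

$$\hat\mu\in\arg\min_{\mu\in\mathcal M}\ \frac1N\sum_{i=1}^N\big\|S_t\big(\mu(\cdot|x_i)-\delta_{y_i}\big)\big\|^2. \tag{6}$$

For example, split $\mathcal X$ into $m^{d_x}$ equal cubes and let $\mathcal M$ consist of the laws that are constant on each cube. One minimizer assigns to each cube the empirical measure of its outputs, or $\delta_0$ if it has none. We call this the **cell estimate**. It is the VE of Anonymous (n.d.) whose auxiliary label is the cube containing $x$.

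### 4.1 cGAN using Learned Vicinal Estimate

The number of cubes is exponential in $d_x$. We therefore let the mass of $\mu(\cdot|x)$ travel along networks as $x$ varies. Let $\mathcal F=\{f:\|f\|_{\mathcal B}\le1\}$. The next lemma is the sampling argument of Maurey and Barron (Barron, 1993).

**Lemma 3.** *There are finite sets $\mathcal F_\ell\subset\mathcal F$, with $\mathcal F_0=\{0\}$, such that every $f\in\mathcal F$ is within $2^{-\ell}$ of $\mathcal F_\ell$ in the supremum norm. For $\ell\ge1$, the set $\mathcal F_\ell$ consists of ReLU networks of width $64(d_x+1)4^\ell$, and $\log|\mathcal F_\ell|\le Cd_x^2\,\ell\,4^\ell$ for an absolute constant $C$.*

Given $t\ge2$, put $n=\lceil\log_2t\rceil$. For $R\in\{1,\dots,2^n\}$ and $f\in\mathcal F_n^{d_y}$, let $g_{R,f}(x)$ be $Rf(x)$ with each coordinate clipped to $[0,1]$. Define

$$\mathcal M_t=\Big\{\mu(\cdot|x)=\sum_{R,f}\theta_{R,f}\,\delta_{g_{R,f}(x)}:\ \theta\ge0,\ \sum\theta_{R,f}=1,\ \sum R\,\theta_{R,f}\le2A\Big\}. \tag{7}$$

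The **learned vicinal estimate** is the solution of (6) over $\mathcal M_t$, which is a convex quadratic program. Our model runs the flow (4) against this estimate, stops at time $t$, and returns $p_g(\cdot|x)=\Pi_\Delta\mathcal G^t(x)$.

## 5 Analysis on Generalization Error

Fix $\delta\in(0,1)$. Our main result concerns the model of section 4.1.

**Theorem 1** (Generalization Bound with Learned VE)**.** *Suppose that $p_r$ satisfies (2), is $A$-label Barron, and is bounded above by $U$. Stop at*

$$t=\Big(\frac{N}{d_x^2\log^3(N/\delta)}\Big)^{1/3},$$

*and suppose that $N$ is large enough that $t\ge A^2+U$. Then, with probability at least $1-\delta$,*

$$\mathbb E_{x\sim\rho}\|p_g(\cdot|x)-p_r(\cdot|x)\|\le\epsilon_N:=C\,(A+B+\sqrt U)\,d_x^{1/3}\sqrt{\log(N/\delta)}\;N^{-1/6},$$

*where $C$ is an absolute constant.*

The noise term in (6) has Lipschitz constant of order $t$ in the generator, so a contraction argument bounds it by $t/\sqrt N$. Its standard deviation is only of order $\sqrt{t/N}$, because the outputs have a bounded density. The proof shows that networks of width about $t^2$ are narrow enough for this smaller bound to hold uniformly. They are also just wide enough to approximate $p_r$.

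Lemma 2 and Jensen's inequality give the Wasserstein bounds.

**Corollary 1** (Generalization Bound Independent of Both Dimensions)**.** *On the event of Theorem 1, $\mathcal E_1(p_g)\le\epsilon_N$ and $\mathcal E_2(p_g)\le\sqrt{\epsilon_N}$. If $p_r\ge c_0>0$, then $\mathcal E_2(p_g)\le\epsilon_N/\sqrt{c_0}$.*

We now return to the Lipschitz assumption and the cell estimate. Put

$$\kappa=4+\frac{2(d_y-4)_+}{s+2}=4+\frac{4(d_y-4)_+}{d_y+7}.$$

Let $\Pi_{-2}u$ be the probability measure on $\mathcal Y$ nearest to $u$ in $\|\cdot\|_{-2}$. It exists by weak compactness and lower semicontinuity.

**Theorem 2** (Generalization Bound for Label Lipschitz Laws)**.** *Suppose that $p_r$ satisfies (2) and is $L$-label Lipschitz. Run (4) against the cell estimate, and put $\varepsilon=\big(2m^{d_x/2}+\sqrt{8\log(1/\delta)}\big)/\sqrt N$. Each of the following holds with probability at least $1-\delta$.*

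*(i) If $t=B/\varepsilon$ and $p_g=\Pi_\Delta\mathcal G^t$, then*

$$\mathcal E_2(p_g)\le L\sqrt{d_x}/m+\sqrt2\,(B\varepsilon)^{1/4}.$$

*If $p_r\ge c_0>0$, the last term may be replaced by $2\sqrt{B\varepsilon/c_0}$. The choices $m=\lceil N^{1/(8+d_x)}\rceil$ and $m=\lceil N^{1/(4+d_x)}\rceil$ give the rates $N^{-1/(8+d_x)}$ and $N^{-1/(4+d_x)}$, respectively, with constants free of $d_y$.*

*(ii) If $m=\lceil N^{1/(d_x+\kappa)}\rceil$, $t=m^{4s/(s+2)}$ and $p_g=\Pi_{-2}\mathcal G^t$, then*

$$\mathcal E_2(p_g)\le C(d_x,d_y,B,L,\delta)\,N^{-1/(d_x+\kappa)},$$

*with an additional factor $(\log N)^{1/4}$ when $d_y=4$.*

The next theorem shows that these exponents cannot be raised.

**Theorem 3** (Lower Bounds)**.** *Fix $d_x,d_y\ge1$, $B,L>0$ and $A>1$, and let $\rho$ be uniform. There is $c>0$ with the following property. For each $N$ and each case below there is $p_0\in\Delta$ such that every estimator $\hat p$, even one that knows $p_0$, satisfies the stated inequality with probability at least $1/7$ for some $p_r\le3$ obeying (2).*

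*(i) $p_r$ is $L$-label Lipschitz, and $\mathcal E_2(\hat p)\ge cN^{-1/(d_x+\kappa)}$.*

*(ii) For $j\in\{1,2\}$, $p_r$ is $A$-label Barron, and $\mathcal E_j(\hat p)\ge cN^{-\alpha_j}$, where*

$$\alpha_j=\frac{1/j+1/s}{2+d_y/s+d_x/s'}.$$

*For $j=1$ one may take $p_0\equiv1$ and $p_r\ge1/2$.*

As $d_x,d_y\to\infty$, we have $\kappa\to8$, $\alpha_1\to1/6$ and $\alpha_2\to1/12$. Since $W_2\ge W_1$, we obtain the following.

**Corollary 2** (Optimal Exponents)**.** *Under (2) and label Lipschitzness, the minimax $W_2$ exponent, uniformly over initializations, is $1/(d_x+\kappa)$ for all $d_x,d_y$. None of the three exponents in Corollary 1 can be replaced by a larger number valid in all dimensions, even with dimension-dependent constants.*

We close with some comments on these bounds.

- The inequality $d_x+\kappa<6+2d_x$ holds exactly when $d_x\ge2$ or $d_y<37$. For $d_x=1$ and $d_y=37$ the exponents agree. For $d_x=1$ and $d_y>37$, no estimator attains $N^{-1/8}$ with a constant depending only on the dimensions, $B$, $L$ and $\delta<1/7$.
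- Neither upper bound assumes that the trained generator is Lipschitz in the label, or that $\rho$ is known.
- The initialization in the upper bounds may depend on the label. The proofs are unchanged, provided that in Theorem 2 the flow starts from its average over each cube.
- The lower bounds for vanishing densities use a discontinuous $p_0$ that depends on $N$, which (2) permits. A particular smooth initialization may allow faster rates.

## 6 Conclusions and Future Works

A learned vicinal estimate lets the early-stopped cGAN generalize with an exponent independent of both dimensions, and this exponent is the largest with that property. For label Lipschitz laws we found the exact minimax exponent.

Our results are statistical. The program (6) over $\mathcal M_t$ has exponentially many variables, and we do not claim that it can be solved efficiently. Theorem 1 uses the Barron ball only through the nets of Lemma 3, so deeper generators are a natural next case.

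## References

Anonymous. Improved generalization of cGAN using vicinal estimation. Manuscript under double-blind review, n.d.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232, 2025.

O. Chapelle, J. Weston, L. Bottou, and V. Vapnik. Vicinal risk minimization. *NeurIPS*, 2000.

J. Chen, Z. Guo, and X. Shen. Error analysis of neural-network-based engression. arXiv:2607.27723, 2026.

F. Cole and Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. arXiv:2402.08082, 2024.

X. Ding, Y. Wang, Z. Xu, W. J. Welch, and Z. J. Wang. Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms. *IEEE TPAMI*, 2023.

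J. Huang, G. Xu, and J. Zhu. Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002, 2026.

X. Liu, T. Mao, and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

M. Mirza and S. Osindero. Conditional generative adversarial nets. arXiv:1411.1784, 2014.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

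H. Yang and W. E. Generalization error of GAN from the discriminator's perspective. arXiv:2107.03633, 2021.

Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 2007.

## A Proof of the Theorems

We write $d=d_y$ throughout.

### A.1 Proof of Lemma 1

The solution of (4) is $e^{-tK}p_0+S_t\mu(\cdot|x)$, and $S_t=I-e^{-tK}$ on $L^2$. This gives (5) and the inequality in (b). The identity in (b) follows by integrating $\langle\psi,e^{-uK}k(\cdot,y)\rangle=(Ke^{-uK}\psi)(y)$ over $u\in[0,t]$.

By (1), $\mathcal H$ is dense in $L^2$, so $K^{1/2}$ is an isometry from $L^2$ onto $\mathcal H$. Part (a) thus reduces to the scalar inequalities $\sqrt\lambda e^{-t\lambda}\le t^{-1/2}$ and $(1-e^{-t\lambda})/\sqrt\lambda\le t^{1/2}$ for $\lambda>0$.

For (c), note that $\|\nu\|_k^2=\mathbb E_{\rho_0}\big(\int\sigma(w\cdot y+b)\,d\nu\big)^2$ and $|w\cdot y+b|\le1$. Under $\rho_0$, the $d+1$ coordinates are uncorrelated and their absolute values have the law $\mathrm{Beta}(1,d+1)$. Each therefore has second moment $2/((d+2)(d+3))$. Hence $\mathbb E(w\cdot y+b)^2\le2/d$ and $\mathbb E(w\cdot(y-y'))^2\le(2/d)|y-y'|_\infty^2$. The claims follow because $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. ∎

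### A.2 Proof of Lemma 2

(a) The Poincaré inequality on the cube reads $\|\psi-\int\psi\|\le\|\nabla\psi\|/\pi$. With Kantorovich duality it gives $W_1\le\|p-q\|/\pi$.

It also shows that the solution of the Neumann problem $-\operatorname{div}\nabla\psi=q-p$ has $\|\nabla\psi\|\le\|p-q\|/\pi$. The path $(1-\tau)p+\tau q$ solves the continuity equation with flux $\nabla\psi$ and is bounded below by $(1-\tau)c_0$. The Benamou–Brenier formula gives

$$W_2\le\int_0^1\frac{\|\nabla\psi\|}{\sqrt{(1-\tau)c_0}}\,d\tau\le\frac{2}{\pi\sqrt{c_0}}\|p-q\|.$$

(b) Talagrand's inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for the standard Gaussian $\gamma$. Apply the Gaussian distribution function, which is $(2\pi)^{-1/2}$-Lipschitz, in each coordinate. With Jensen's inequality, every $v\in\Delta$ then satisfies

$$W_2^2(v,1)\le\frac1\pi\int v\log v\le\frac2\pi\log\|v\|\le\frac{2}{\pi e}\|v\|.$$

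Let $u=p-q\neq0$ and $a=\int u_+$. Leave the common mass $\min(p,q)$ in place and move the rest through the uniform density. This gives

$$W_2^2(p,q)\le2a\big[W_2^2(u_+/a,1)+W_2^2(u_-/a,1)\big]\le\frac{4\sqrt2}{\pi e}\|u\|\le\|u\|.$$

(c) Theorem 3.1 of Bołbotowski & Bouchitté (2025) states that $W_2^2(\mu,\nu)\le4\sup_\psi\int\psi\,d(\mu-\nu)$ for probability measures on $\mathbb R^d$ with finite second moments. The supremum runs over all $\psi$ with 1-Lipschitz gradient.

Let $v=\int y\,d(p-q)$, so that $|v|\le\min\{\sqrt d,\,C\|p-q\|_{-2}\}$. Let $q_v$ be $q$ translated by $v$. Since $p$ and $q_v$ have the same mean, we may take $\psi(0)=0$ and $\nabla\psi(0)=0$. By mollification we may also take $\psi$ smooth. Then $\|\psi\|_{H^2(\mathcal Y)}\le C$ and $|\int\psi\,d(q-q_v)|\le C|v|$. Hence $W_2^2(p,q_v)\le C\|p-q\|_{-2}$. Finally, $W_2(p,q)\le W_2(p,q_v)+|v|$. ∎

### A.3 Proof of Lemma 3

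Functions in $\mathcal F$ are bounded by 1, which settles $\ell=0$. Any $f\in\mathcal F$ can be written as $f(x)=\mathbb E[\zeta\,\sigma(v\cdot x+b)]$, with a random sign $\zeta$ and a random $(v,b)$ in the unit $\ell_1$ ball. Let $f_M$ be the average of $M$ independent copies. Symmetrization with Rademacher signs $e_i$ and the contraction inequality give

$$\mathbb E\sup_x|f-f_M|\le\frac4M\,\mathbb E\Big\|\sum_{i\le M}e_i(v_i,b_i)\Big\|_1\le4\sqrt{(d_x+1)/M}.$$

The right side equals $2^{-\ell-1}$ for $M=64(d_x+1)4^\ell$.

Round each $(v_i,b_i)$ to a $2^{-\ell-1}$-net of the ball in the $\ell_1$ norm, with at most $(1+2^{\ell+2})^{d_x+1}$ points. This changes $f_M$ by at most $2^{-\ell-1}$. Let $\mathcal F_\ell$ be the set of all averages of $M$ signed neurons with weights in this net. Then $|\mathcal F_\ell|\le\big(2(1+2^{\ell+2})^{d_x+1}\big)^M$. ∎

### A.4 Proof of Theorem 1

All constants in this proof are absolute. Put $\Lambda=\log(N/\delta)\ge1$. Then $N=t^3d_x^2\Lambda^3$, $t\le2^n\le2t$ and $n\le C\Lambda$. Also $U\ge1$. Define

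$$u_\mu(x)=S_t\big(\mu(\cdot|x)-p_r(\cdot|x)\big),\qquad \xi_i=S_t\big(\delta_{y_i}-p_r(\cdot|x_i)\big).$$

The loss in (6) equals $\frac1N\sum_i\|u_\mu(x_i)-\xi_i\|^2$. We have $\mathbb E[\xi_i|x_i]=0$, and Lemma 1 gives $\|\xi_i\|\le\sqrt{8t/d}$.

**Step 1: Approximation.** Let $R(z)=1+\lfloor\max_i\|G_i(z,\cdot)\|_{\mathcal B}\rfloor$, so that $\mathbb ER(Z)\le2A$. If $R(z)\le2^n$, assign to $z$ a pair $(R(z),f)$, where $f\in\mathcal F_n^d$ is uniformly within $2^{-n}$ of $G(z,\cdot)/R(z)$. Otherwise assign the pair $(1,0)$. Here we may add the zero function to $\mathcal F_n$ without affecting Lemma 3.

In both cases the assigned function $g$ satisfies $|g(x)-G(z,x)|_\infty\le R(z)2^{-n}$ for all $x$. The law $\theta^*$ of the assigned pair defines some $\mu^*\in\mathcal M_t$. By Lemma 1(a) and (c),

$$\|u_{\mu^*}(x)\|^2\le2t\,(2A\,2^{-n})^2\le8A^2/t\quad\text{for all }x. \tag{8}$$

**Step 2: Chaining.** For each pair $(R,f)$ in (7), let

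$$\Xi(R,f)=\frac1N\sum_i\big\langle\xi_i,\,S_t(\delta_{g_{R,f}(x_i)}-\delta_0)\big\rangle.$$

We claim that, with probability at least $1-\delta/2$,

$$|\Xi(R,f)|\le CR\sqrt U/t\quad\text{for all }(R,f). \tag{9}$$

Set $f^{(n)}=f$. Given $f^{(\ell)}\in\mathcal F_\ell^d$, choose $f^{(\ell-1)}\in\mathcal F_{\ell-1}^d$ within $2^{1-\ell}$ of it, by a fixed rule. Since $f^{(0)}=0$, the variable $\Xi(R,f)$ is the sum over $\ell=1,\dots,n$ of the *links*

$$\frac1N\sum_i\langle\xi_i,\psi(x_i)\rangle,\qquad \psi(x)=S_t\big(\delta_{g_{R,f^{(\ell)}}(x)}-\delta_{g_{R,f^{(\ell-1)}}(x)}\big).$$

By Lemma 1, $\|\psi(x)\|\le Rb_\ell$, where $b_\ell^2=8t\,4^{-\ell}/d$. There are at most $2^n|\mathcal F_\ell|^d$ links at level $\ell$. By Lemma 3, the number $H_\ell=\log(4n2^n|\mathcal F_\ell|^d/\delta)$ is at most $Cd\,d_x^2\,4^\ell\Lambda$. Therefore

$$\frac{H_\ell}{N}\le\frac{Cd\,4^\ell}{t^3\Lambda^2},\qquad b_\ell\sqrt{\frac{H_\ell}N}\le\frac{C}{t\Lambda}. \tag{10}$$

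The summands of a link are i.i.d., centered, and bounded by $Rb_\ell\sqrt{8t/d}$. By Lemma 1(b), their variance is at most

$$\mathbb E_{x\sim\rho}\int\big[(S_t\psi(x))(y)\big]^2p_r(y|x)\,dy\le UR^2b_\ell^2.$$

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta/2$, every link at every level $\ell$ has absolute value at most

$$CRb_\ell\Big(\sqrt{\frac{UH_\ell}N}+\sqrt{\frac td}\,\frac{H_\ell}N\Big)\le CR\Big(\frac{\sqrt U}{t\Lambda}+\frac{2^\ell}{t^2}\Big).$$

Summing over $\ell\le n$ proves (9).

**Step 3: Error at the training labels.** Let $\hat\theta$ be the weights of $\hat\mu$. The loss of $\hat\mu$ is at most that of $\mu^*$. Expand both losses and use (7), (8) and (9) to get

$$\frac1N\sum_i\|u_{\hat\mu}(x_i)\|^2\le\frac{8A^2}t+2\sum_{R,f}(\hat\theta_{R,f}-\theta^*_{R,f})\,\Xi(R,f)\le\frac{C(A^2+U)}t. \tag{11}$$

The terms with $\delta_0$ cancel because both weight vectors sum to one.

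**Step 4: Error at a new label.** The function $\varphi(a)=\min(a,a^2)$ is 2-Lipschitz on $[0,\infty)$. Put

$$D=\sup_{\mu\in\mathcal M_t}\Big[\mathbb E_{x\sim\rho}\varphi(\|u_\mu(x)\|)-\frac1N\sum_i\varphi(\|u_\mu(x_i)\|)\Big].$$

Let $\gamma_i$ be independent standard Gaussians, and let $\Gamma_i$ be independent isonormal processes on $L^2(\mathcal Y)$. As in Bartlett & Mendelson (2002), we symmetrize and then apply the Sudakov–Fernique inequality given the labels:

$$\mathbb ED\le\frac CN\,\mathbb E\sup_\mu\sum_i\gamma_i\,\varphi(\|u_\mu(x_i)\|)\le\frac{2C}N\,\mathbb E\sup_\mu\sum_i\Gamma_i(u_\mu(x_i)).$$

Let $\Xi'$ be $\Xi$ with $\Gamma_i$ in place of $\langle\xi_i,\cdot\rangle$. Up to a centered term that does not depend on $\mu$, the average $\frac1N\sum_i\Gamma_i(u_\mu(x_i))$ equals $\sum\theta_{R,f}\Xi'(R,f)$. This is at most $2A\max_{R,f}|\Xi'(R,f)|/R$.

Given the labels, each level-$\ell$ link of $\Xi'$, divided by $R$, is a centered Gaussian with variance at most $b_\ell^2/N$. The Gaussian maximal inequality and (10) give

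$$\mathbb ED\le CA\sum_{\ell\le n}b_\ell\sqrt{H_\ell/N}\le CA/t.$$

Moreover, $0\le\varphi(\|u_\mu(x)\|)\le2\sqrt t$. By McDiarmid's inequality, with probability at least $1-\delta/2$ we have $D\le\mathbb ED+C\sqrt{t\Lambda/N}\le CA/t$. Together with (11), this yields

$$\mathbb E_{x\sim\rho}\varphi(\|u_{\hat\mu}(x)\|)\le C(A^2+U)/t.$$

Since $a\le\sqrt{\varphi(a)}+\varphi(a)$ and $t\ge A^2+U$, it follows that $\mathbb E_{x\sim\rho}\|u_{\hat\mu}(x)\|\le C(A+\sqrt U)/\sqrt t$.

**Step 5: The flow.** By (5), (2) and Lemma 1(a),

$$\mathbb E_{x\sim\rho}\|\mathcal G^t(x)-p_r(\cdot|x)\|\le C(A+B+\sqrt U)/\sqrt t.$$

The projection $\Pi_\Delta$ does not increase the distance to $p_r(\cdot|x)\in\Delta$. Substituting the value of $t$ completes the proof. ∎

### A.5 Proof of Theorem 2

For a cube $Q$ with $\rho(Q)>0$, let $p_Q$ be the average of $p_r(\cdot|x)$ under $\rho(\cdot|Q)$. Let $\hat\mu_Q$ and $\mathcal G^t_Q$ be the cell estimate and the flow on $Q$. Convexity of $W_2^2$, as in Lemma 1 of Anonymous (n.d.), and convexity of the norm give

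$$W_2(p_Q,p_r(\cdot|x))\le L\sqrt{d_x}/m\quad(x\in Q),\qquad \sum_Q\rho(Q)\|p_Q-p_0\|_{\mathcal H}\le B. \tag{12}$$

Let $\Phi$ be a continuous map from $\mathcal Y$ to a Hilbert space, with norm at most $\phi$ everywhere. We claim that, with probability at least $1-\delta$,

$$\sum_Q\rho(Q)\Big\|\int\Phi\,d(\hat\mu_Q-p_Q)\Big\|\le\phi\,\varepsilon. \tag{13}$$

Let $N_Q$ be the number of labels in $Q$, and let $v_Q=\frac1N\sum_{x_i\in Q}\Phi(y_i)$. Even when $N_Q=0$, the term of $Q$ in (13) is at most

$$\|v_Q-\mathbb Ev_Q\|+\phi\,|N_Q/N-\rho(Q)|.$$

By a variance bound, the sum of these quantities has mean at most $2\phi\sum_Q\sqrt{\rho(Q)/N}\le2\phi\sqrt{m^{d_x}/N}$. Changing one observation changes the sum by at most $4\phi/N$. McDiarmid's inequality now gives (13).

**Part (i).** Take $\Phi(y)=k(\cdot,y)\in\mathcal H$ and $\phi=1$. By Lemma 1, (12) and (13),

$$\sum_Q\rho(Q)\|\Pi_\Delta\mathcal G^t_Q-p_Q\|\le B/\sqrt t+\varepsilon\sqrt t=2\sqrt{B\varepsilon}.$$

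Apply Lemma 2(b) and Jensen's inequality, or Lemma 2(a) when $p_r\ge c_0$. Then add the first bound in (12).

**Part (ii).** Constants may now depend on $d_x,d,B,L,\delta$. By (1), $K^{1/2}L^2=H^s$, and $s\ge2$. Hilbert space interpolation with $L^2$ gives $K^{1/s}L^2=H^2$, with equivalent norms. By duality, $\|u\|_{-2}\le C\|K^{1/s}u\|$ for $u\in L^2$.

Put $\Omega=t^{1/(2s)}=m^{2/(s+2)}$. Since $\lambda^{1/s+1/2}e^{-t\lambda}\le t^{-1/s-1/2}=m^{-2}$,

$$\|K^{1/s}e^{-tK}(p_0-p_Q)\|\le m^{-2}\|p_0-p_Q\|_{\mathcal H}. \tag{14}$$

Now take $\Phi(y)=K^{1/s}S_t\delta_y\in L^2$. By Lemma 1(b), $\|\Phi(y)\|$ is the supremum of $v(y)$ over $v=S_tK^{1/s}\psi$ with $\|\psi\|\le1$. Every such $v$ satisfies

$$\|v\|_{H^2}\le C,\qquad \|v\|_{H^s}\le C\sup_{\lambda>0}(1-e^{-t\lambda})\lambda^{1/s-1/2}\le C\Omega^{s-2}.$$

Extend $v$ to $\mathbb R^d$ by Stein's extension operator, which is bounded in both norms. Split its Fourier integral at frequency $\Omega$ and apply Cauchy–Schwarz to each part. This gives

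$$\|v\|_\infty\le C\Big(\int_{|\zeta|\le\Omega}\frac{d\zeta}{(1+|\zeta|^2)^2}\Big)^{1/2}+C\,\Omega^{d/2-s}\,\Omega^{s-2}.$$

For $d\ne4$ we may therefore take $\phi=C\Omega^{(d-4)_+/2}=Cm^{\kappa/2-2}$. For $d=4$ there is an additional factor $\sqrt{\log N}$.

The choice of $m$ gives $\varepsilon\le Cm^{-\kappa/2}$. Combining (5) with (12), (13) and (14), we obtain

$$\sum_Q\rho(Q)\|\mathcal G^t_Q-p_Q\|_{-2}\le Cm^{-2},$$

with the same additional factor when $d=4$. Applying $\Pi_{-2}$ at most doubles each distance. Lemma 2(c), Jensen's inequality and (12) complete the proof. ∎

### A.6 Proof of Theorem 3

We use Assouad's method. One family serves all cases. Its parameters are the order $j\in\{1,2\}$, integers $m,J\ge1$ and an amplitude $a\in(0,1]$. Until the last step, constants depend only on the dimensions.

**Step 1: The family.** Split $\mathcal Y$ into $J^d$ equal cubes $I$ with centers $y_I$. Put $h=1/(16J)$, and use the coordinate $u=(y-y_I)/h\in[-8,8]^d$ on $I$. Call $\{1\le|u|_\infty\le4\}$ the *shell* of $I$. Let $w_1\equiv1$, and let $w_2$ be the uniform density on the complement of the shells. The shells have total volume $2^{-d}$, so $1\le w_2\le2$ outside them.

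Fix smooth functions $\alpha$ and $\beta\not\equiv0$ with values in $[0,1]$. Take $\alpha$ compactly supported in $(-1,6)$ and equal to 1 on $[0,5]$. Take $\beta$ compactly supported in $(-1,1)^{d-1}$, with $\beta=1$ if $d=1$. For $\tau\in[0,1]$, let

$$T_\tau(u)=\alpha(u_1-\tau)\,\beta(u_2,\dots,u_d),\qquad \bar T=16^{-d}\int T_0\le\tfrac12.$$

This is a tube that slides through the shell. *On the shell, $T_\tau$ does not depend on $\tau$*: it equals $\beta$ for $u_1\in[1,4]$ and vanishes elsewhere on the shell. The sliding nevertheless carries mass out of the inner cube:

$$\int_{|u|_\infty<1}(T_0-T_1)=\int\beta>0. \tag{15}$$

Split $\mathcal X$ into $m^{d_x}$ equal cubes $Q$. Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)^{d_x}$ and equal to 1 on $[\frac14,\frac34]^{d_x}$. Let $\chi_Q$ be its rescaling to $Q$. For an array of bits $\omega=(\omega_{Q,I})$, define

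$$p_\omega(y|x)=(1-a\bar T)\,w_j(y)+a\,T_{\tau_I(x)}(u)\quad(y\in I),\qquad \tau_I=\sum_Q\omega_{Q,I}\,\chi_Q.$$

These are probability densities bounded by 3, and they are at least $1/2$ outside the shells. On the shells they are at least $1/2$ if $j=1$, and at most $a$ if $j=2$. Take $p_0\equiv1$ if $j=1$. If $j=2$, let $p_0$ be the density with all bits zero.

**Step 2: The assumptions.** For each integer $\ell\geq0$, the derivatives of $p_\omega(\cdot|x)-p_0$ of order $\ell$ are bounded by $C_\ell aJ^\ell$. Interpolation and (1) give

$$\|p_\omega(\cdot|x)-p_0\|_{\mathcal H}\le CaJ^s. \tag{16}$$

A generator for $p_\omega$ acts as follows. With probability $1-a\bar T$, it returns a draw from $w_j$ and ignores $x$. Otherwise it picks $I$ uniformly, draws $z\in I$ with density proportional to $T_0$, and returns $z+h\tau_I(x)e_1$.

Using the same latent variable at two labels gives a coupling. Also, constants in $[0,1]$ have Barron norm at most 1, and $\|\tau_I\|_{\mathcal B}\le Cm^{s'}$ by (3). Hence

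$$p_\omega\text{ is }(C\sqrt a\,m/J)\text{-label Lipschitz and }(1+Ca\,m^{s'})\text{-label Barron}. \tag{17}$$

**Step 3: Separation.** Fix $\omega,\omega'$ and a label $x$ with $\chi_Q(x)=1$. Write $p=p_\omega(\cdot|x)$ and $p'=p_{\omega'}(\cdot|x)$. Let $\vartheta_Q$ be the fraction of cubes $I$ with $\omega_{Q,I}\ne\omega'_{Q,I}$. The function

$$F(y)=h\,(\omega'_{Q,I}-\omega_{Q,I})\min\{1,(3-|u|_\infty)_+\}\qquad(y\in I)$$

is 1-Lipschitz. Since $p=p'$ on the shells, (15) gives

$$\int F\,(p-p')=c_1ah\,\vartheta_Q,\qquad c_1=16^{-d}\int\beta\le1.$$

In particular, $W_1(p,p')\ge c_1ah\,\vartheta_Q$.

Now let $j=2$. If $y$ lies in no shell and $|y-y'|<h$, then $F(y)=F(y')$. So for all $y,y'$,

$$|F(y)-F(y')|\le|y-y'|\,\mathbf 1\{y\text{ lies in a shell}\}+|y-y'|^2/h.$$

The shells have $p$-mass at most $a$. Integrating against an optimal coupling and using Cauchy–Schwarz, we get $c_1ah\,\vartheta_Q\le\sqrt a\,W_2+W_2^2/h$. With $W_2=\sqrt a\,h\zeta$, this reads $c_1\vartheta_Q\le\zeta+\zeta^2$. Hence $\zeta\ge c_1\vartheta_Q/2$.

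The labels with $\chi_Q=1$ fill at least a fraction $2^{-d_x}$ of $Q$. For both values of $j$ we conclude that

$$\mathbb E_{x\sim\rho}W_j\big(p_\omega(\cdot|x),p_{\omega'}(\cdot|x)\big)\ge c\,a^{1/j}J^{-1}\,\vartheta(\omega,\omega'), \tag{18}$$

where $\vartheta(\omega,\omega')$ is the fraction of all bits on which the two arrays differ.

**Step 4: Testing.** Suppose that

$$4Na^2\le m^{d_x}J^d. \tag{19}$$

Flipping the bit $(Q,I)$ changes the density by at most $a$. The change occurs only on $Q\times I$ outside the shell, where the density is at least $1/2$. The $\chi^2$ divergence for one observation is thus at most $2a^2m^{-d_x}J^{-d}$. By (19), the KL divergence for $N$ observations is at most $1/2$. By Pinsker's inequality, so is the total variation distance.

Draw $\omega$ uniformly. Any estimate $\hat\omega$ then gets each bit wrong with probability at least $1/4$, so $\mathbb E\vartheta(\hat\omega,\omega)\ge1/4$. Since $\vartheta\le1$, we have $\mathbb P(\vartheta\ge1/8)\ge1/7$.

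Given $\hat p$, let $p_{\hat\omega}$ be a member of the family nearest to $\hat p$ in the distance $\mathbb E_{x\sim\rho}W_j$. By the triangle inequality and (18), there is some $p_r=p_\omega$ for which

$$\mathcal E_j(\hat p)\ge c\,a^{1/j}/J\quad\text{with probability at least }1/7. \tag{20}$$

**Step 5: Choice of parameters.** Let $\eta>0$ be a small constant depending on the dimensions, $A$, $B$ and $L$.

For (i), take $j=2$, $\epsilon=N^{-1/(d_x+\kappa)}$ and $m=\lceil1/\epsilon\rceil$. Take $J=\lceil\epsilon^{-2/(s+2)}\rceil$ if $d\ge5$, and $J=1$ otherwise. Put $a=\eta J^2\epsilon^2$. Then

$$aJ^s\le C\eta,\qquad \sqrt a\,m/J\le2\sqrt\eta,\qquad \frac{Na^2}{m^{d_x}J^d}\le\eta^2N\epsilon^{4+d_x}J^{4-d}\le\eta^2N\epsilon^{d_x+\kappa}=\eta^2.$$

For small $\eta$ we have $a\le1$, condition (19) holds, and (16) and (17) give the assumptions. The bound (20) equals $c\sqrt\eta\,\epsilon$.

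For (ii), take $\epsilon=N^{-1/(2+d/s+d_x/s')}$, $a=\eta\epsilon$, $J=\lceil\epsilon^{-1/s}\rceil$ and $m=\lceil\epsilon^{-1/s'}\rceil$. Then

$$aJ^s\le C\eta,\qquad a\,m^{s'}\le C\eta,\qquad \frac{Na^2}{m^{d_x}J^d}\le\eta^2.$$

The assumptions and (19) again hold for small $\eta$. The bound (20) is at least $c'\epsilon^{1/j+1/s}=c'N^{-\alpha_j}$. ∎
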